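\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\title{A Mean Field Competition without Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Poissonian competition of Nutz and Zhang, with quadratic effort cost and a decreasing cost coefficient, when the principal posts her prizes one at a time. The $N$-player game has a unique symmetric feedback equilibrium. Its expected completion time is at most $9/8$ times the optimum under commitment, and this constant is sharp. For any target fraction in $(0,1)$, a positive loss persists as $N\to\infty$. The limit is extremely unstable: forbidding one exponentially short interval of remaining budgets, in a single round, can change it by a fixed amount. We show that the precision needed for stability is doubly exponential in~$N$.
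\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper asks how far the results of Nutz and Zhang~\cite{NZ19} on optimal rank-based rewards extend to a principal who cannot commit. We give a lower bound showing that their optimum is out of reach, find the sharp constant for the loss, and construct an example showing that the mean field limit loses its stability.

In the model of~\cite{NZ19}, each of $N$ players reaches a goal at a Poissonian rate $\lambda$ of his choice and pays the running cost $c(r)\lambda^2$, where $r$ is the fraction that has already arrived. We take $c$ positive, Lipschitz and decreasing.\footnote{Monotonicity is meant in the weak sense, so that constant $c$ is included.} A principal divides a budget $NB$ among the ranks in order to minimize the expected time until a fraction $\alpha\in(0,1)$ has arrived. The optimal scheme is found explicitly in~\cite{NZ19}, and its completion time converges to
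\begin{equation}\label{eq:Tstar}
  T^*_\alpha=\frac1B\bigg(\int_0^\alpha\frac{\sqrt{c(r)(2-r)}}{1-r}\,dr\bigg)^2 .
\end{equation}
This scheme keeps late prizes low in order to make waiting unattractive to the early winners. Once those have arrived, the principal would like to revise it. We therefore let her post one prize at a time. She is bound by that prize until it is won, and the players anticipate what she will do with the \emph{balance}, that is, the remaining budget. We consider symmetric equilibria in feedback form.

The first result is that this game has a unique equilibrium whose completion time is at most $9/8$ times the committed optimum, for every $N$ (Theorem~\ref{th:nine}). The time converges to a limit $\hat T_\alpha$, and for constant $c$,
\[
  \lim_{\alpha\to1}\frac{\hat T_\alpha}{T^*_\alpha}=\frac98 ,
\]
so that the constant cannot be improved (Theorem~\ref{th:limit}). The second result is that $\hat T_\alpha>T^*_\alpha$ for every $\alpha$. More generally, a gap remains whenever the balances are confined to sets of relative mesh $o(1/N)$, however these sets are chosen (Theorem~\ref{th:lower}).

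Such fine restrictions have no effect on the limit under commitment. Our main example shows that they matter without it (Theorem~\ref{th:unstable}). There is $\delta>0$ such that every number in $[(1-\delta)\hat T_\alpha,\hat T_\alpha]$ arises as the limit of games which differ from ours only in that one interval of balances, of length at most $e^{-N}$, is forbidden in one of the $\ceil{\alpha N}$ rounds. The original equilibrium play does not even enter this interval. No selection is involved, as all equilibria of each perturbed game have the same completion time. We also identify the scale at which the effect disappears: a mesh of $\exp(-2^{o(N)})$ can move the limit, whereas a mesh of $\exp(-2^N)$ cannot.

\subsection{Literature}

The closest work is~\cite{NZ19}, from which we take the model, the players' response to given prizes and the benchmark. Rank-based rewards in large populations are studied further by Bayraktar, Cvitani\'c and Zhang~\cite{BCZ19}, Bayraktar and Zhang~\cite{BZ21} and Yu, Zhang and Zhou~\cite{YZZ20}. Nutz and Zhang~\cite{NZ23} exhibit a different failure of the mean field approximation, in a stopping contest where the optimal mean field design performs poorly for finite $N$. Contests with Poissonian successes are designed by Halac, Kartik and Liu~\cite{HKL17} and Ely, Georgiadis, Khorasani and Rayo~\cite{EGKR23}. In all of these works, the reward rule is fixed at the outset.

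Our equilibrium concept is the consistent planning of Strotz~\cite{Strotz55}. The inconsistency arises from the agents' expectations, as in Coase~\cite{Coase72} and Kydland and Prescott~\cite{KP77}. That homogeneous problems have linear equilibria goes back to Phelps and Pollak~\cite{PP68}. The monotone, one-sided continuous strategies in Lemma~\ref{le:exist} are a device from the theory of bequest games; see Leininger~\cite{Leininger86} and Bernheim and Ray~\cite{BR87}.

Time-consistent equilibria are known to be fragile. Krusell and Smith~\cite{KS03} construct a continuum of step-function equilibria in an infinite-horizon savings problem, and the idea that a jump in a later policy serves as a commitment device is present there. Sensitivity of numerical solutions is documented by Maliar and Maliar~\cite{MM16} and Laibson and Maxted~\cite{LM23}. Bayraktar, Wang and Zhou~\cite{BWZ22} show that optimal equilibrium values of stopping problems can be discontinuous in the data. Our example differs in that the horizon is finite, the equilibrium value is unique, and a single vanishing perturbation is amplified at a rate which we bound from both sides. We are not aware of earlier results on the competition of~\cite{NZ19} without commitment.

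Section~\ref{se:game} solves the $N$-player game. Section~\ref{se:limit} treats the mean field limit and the lower bound, and Section~\ref{se:unstable} the instability. All proofs are in Appendix~\ref{se:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{$N$-Player Problems}\label{se:game}

Fix $B>0$ and a decreasing Lipschitz function $c:[0,1]\to(0,\infty)$. The principal needs $n_0\in\{1,\dots,N-1\}$ arrivals, and we put $\ell=N-n_0$. \emph{Round $m$} is the period in which exactly $m$ players have not yet arrived. Thus, the game starts with round $N$ and ends with round $\ell+1$. We write
\[
  c_m=c(1-m/N),\qquad a_m=\sqrt{\frac{c_m}{m(m-1)}},\qquad A_m=a_m\sqrt{2m-1}.
\]

\subsection{The Game without Commitment}

Suppose that the winner of round $m$ receives $R$ and each of the others has continuation value $v\ge0$. As in~\cite{NZ19}, efforts are constant within a round, and there is no discounting. A player who uses $l$ against rivals using $\lambda>0$ has expected payoff
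\[
  v+\frac{l(R-v)-c_ml^2}{l+(m-1)\lambda}.
\]
The quotient of a concave and a positive affine function is maximal at any stationary point. For $R>v$, the first-order condition shows that the symmetric equilibrium with positive effort is
\[
  \lambda=\frac{(m-1)u}{c_m},\qquad\text{where}\quad u=\frac{R-v}{2m-1}.
\]
Each player then has value $v+u$, and the round has expected length $1/(m\lambda)=a_m^2/u=A_m^2/(R-v)$. This is the recursion of \cite[Proposition~4.2]{NZ19}. If $R\le v$, no positive effort is a best response, and we adopt the convention that the race stalls forever.

A principal entering a round with balance $b$ chooses the next balance $b'$; that is, she posts the prize $b-b'$. In the last round she posts all that is left. To discuss stability, we allow for restrictions on her choice. A \emph{rule} is a family of relatively closed sets $S_m\subseteq(0,\infty)$ with $\inf S_m=0$, for $\ell<m<N$, where $S_m$ contains the balances with which round $m$ may be entered. The rule has \emph{mesh $\eps$} if each $S_m$ meets every interval $[b,(1+\eps)b]$, $b>0$. The game is \emph{unrestricted} if $S_m=(0,\infty)$ for all $m$.

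\begin{definition}\label{de:eq}
An \emph{equilibrium} consists of functions $T_m$ (expected remaining time), $v_m$ (value of a remaining player) and $\sigma_m$ (next balance) on $(0,\infty)$ with the following properties. In the last round, $T_{\ell+1}(b)=A_{\ell+1}^2/b$ and $v_{\ell+1}(b)=b/(2\ell+1)$. For $\ell<m<N$,
\begin{equation}\label{eq:DP}
  T_{m+1}(b)=\min_{b'\in S_m}\bigg\{\frac{A_{m+1}^2}{(b-b'-v_m(b'))^+}+T_m(b')\bigg\}<\infty,
\end{equation}
where $1/0=\infty$. The minimum is attained at $b'=\sigma_{m+1}(b)$, and for this $b'$,
\begin{equation}\label{eq:v}
  v_{m+1}(b)=v_m(b')+\frac{b-b'-v_m(b')}{2m+1}.
\end{equation}
The \emph{completion time} of the equilibrium is $T_N(NB)$.
\end{definition}

Consider the play starting in round $m$ with balance $b$, and let $u_j>0$ be the value of $u$ in round $j$. By induction on $m$,
\begin{equation}\label{eq:play}
  v_m(b)=\sum_{j=\ell+1}^m u_j,\qquad
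  b=\sum_{j=\ell+1}^m (m+j-1)u_j,\qquad
  T_m(b)=\sum_{j=\ell+1}^m\frac{a_j^2}{u_j}.
\end{equation}
In particular, $b/(2m-1)\le v_m(b)\le b/m$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Lstar}
  T_m(b)\ge\frac{(L_m^*)^2}{b},\qquad L^*_m:=\sum_{j=\ell+1}^m a_j\sqrt{m+j-1}.
\end{equation}
By \cite[Theorem~4.3]{NZ19}, $T^{*,N}:=(L_N^*)^2/(NB)$ is the minimal expected completion time under commitment. The source of the inconsistency is visible in~\eqref{eq:play}: the ratios of the weights $m+j-1$ depend on the current round $m$.

\subsection{Equilibrium and the Value of Commitment}

Set $L_\ell=\nu_\ell=0$ and, for $\ell<m\le N$,
\begin{equation}\label{eq:rec}
  L_m=A_m+L_{m-1}\sqrt{1+\nu_{m-1}},\quad
  \pi_m=\frac{A_m}{L_m},\quad
  \nu_m=\frac{\pi_m}{2m-1}+\frac{(1-\pi_m)\nu_{m-1}}{1+\nu_{m-1}}.
\end{equation}

\begin{proposition}\label{pr:free}
The unrestricted game has a unique equilibrium, given by
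\[
  T_m(b)=\frac{L_m^2}{b},\qquad v_m(b)=\nu_mb,\qquad \sigma_m(b)=\frac{1-\pi_m}{1+\nu_{m-1}}\,b .
\]
The $n_0$ prizes posted in equilibrium are strictly decreasing in the rank.
\end{proposition}

The outcome is therefore a reward scheme in the sense of~\cite{NZ19}. We denote its completion time by $\hat T^N=L_N^2/(NB)$.

\begin{theorem}\label{th:nine}
In the unrestricted game, with $\beta=n_0/N$,
\[
  1\le\frac{\hat T^N}{T^{*,N}}\le 1+\frac{\beta^2}{8(2-\beta)}<\frac98 .
\]
\end{theorem}

Under a rule, the principal may be indifferent between several balances. The next lemma shows that this does not affect the completion time if only one round is restricted.

\begin{lemma}\label{le:exist}
For any rule, choosing the smallest minimizer in~\eqref{eq:DP} defines an equilibrium. In it, each $T_m$ is continuous and strictly decreasing, and each $\sigma_m$ is increasing and left-continuous. If $S_m=(0,\infty)$ for all but one $m$, then all equilibria have the same functions $T_m$.
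\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence to the Mean Field}\label{se:limit}

From now on, $\alpha\in(0,1)$ and $n_0=\ceil{\alpha N}$. By \cite[Theorem~5.3]{NZ19}, $T^{*,N}$ converges to the number $T^*_\alpha$ of~\eqref{eq:Tstar}. The limit without commitment is described by the system
\begin{equation}\label{eq:ODE}
  -(1-r)Y'=\sqrt{2c(r)}-\frac z2,\qquad
  -(1-r)z'=\sqrt{\frac{c(r)}2}-z+\frac{z^2}{2Y}
\end{equation}
on $[0,\alpha]$, with $Y(\alpha)=z(\alpha)=0$ and $0/0:=0$.

\begin{theorem}\label{th:limit}
The system~\eqref{eq:ODE} has a unique solution with $0\le z\le Y/2$. In the unrestricted game,
\[
  \hat T^N=\hat T_\alpha+O(1/N),\qquad\text{where}\quad \hat T_\alpha=Y(0)^2/B .
\]
If $c$ is constant, then $\hat T_\alpha/T^*_\alpha\to9/8$ as $\alpha\to1$. In particular, the constant $9/8$ in Theorem~\ref{th:nine} is sharp.
\end{theorem}

Next, we show that the committed optimum is missed for every $\alpha$, and that no fine rule can repair this.

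\begin{theorem}\label{th:lower}
There is $\delta_0>0$, depending only on $c$ and $\alpha$, with the following property. For each $N$, take any rule of mesh $\eps_N=o(1/N)$ and any equilibrium. Then
\[
  \liminf_{N\to\infty}T_N(NB)\ge(1+\delta_0)T^*_\alpha .
\]
In particular, $\hat T_\alpha>T^*_\alpha$. Moreover, if $\varphi:=\frac14\log\frac{2-\alpha}{2\sqrt{1-\alpha}}<\frac{\pi}{2}$, then
\[
  \limsup_{N\to\infty}T_N(NB)\le(1+\tan^2\varphi)\,T^*_\alpha .
\]
\end{theorem}

The last bound shows that the loss is small unless $\alpha$ is close to one. For $\alpha\le0.9$ it is below two percent.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Instability of the Mean Field Limit}\label{se:unstable}

Theorem~\ref{th:lower} leaves open whether all fine rules lead to the same limit $\hat T_\alpha$. The answer changes at a doubly exponential scale.

\begin{theorem}\label{th:unstable}
\textup{(i)} For any rules of mesh $\exp(-2^N)$ and any equilibria, $T_N(NB)\to\hat T_\alpha$.

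\textup{(ii)} There is $\delta>0$, depending only on $c$ and $\alpha$, with the following property. Let $\eps_N\ge\exp(-2^{i_N})$, where $0\le i_N=o(N)$. For all large $N$ and every $\eta\in[0,\delta]$, there is a rule of mesh $\eps_N$ under which every equilibrium satisfies
\[
  T_N(NB)=(1-\eta)\,\hat T^N .
\]
The rule forbids a single open interval, of length at most $\eps_NNB$, in a single round. The equilibrium play of the unrestricted game does not enter this interval.
\end{theorem}

Informally, the mechanism is as follows. A gap of relative width $\eps$ forces the principal, at some balances, to spend slightly more than she would like. This costs her a second-order amount of time, but it lowers the players' continuation value to first order. One round earlier, she gains from steering towards those balances. Since the cost of steering is quadratic, she does so from a distance of order $\sqrt\eps/N$, and this creates a wider gap. The widths grow by repeated square roots up to order $N^{-2}$, and from there quadratically in the number of rounds until they are of order one.

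\begin{remark}
Under commitment, rules of mesh $o(1/N)$ do not affect the limit. Indeed, rounding the optimal balances changes each prize by $o(1)$. The players' values are weighted averages of the prizes and zero, so they also change by $o(1)$. As $R-v$ is bounded away from zero under the optimal scheme, the length of every round changes by a factor $1+o(1)$, uniformly.
\end{remark}

\begin{remark}
The constants $\delta$ and $\delta_0$ produced by our proofs are small, and we have not optimized them. We do not know the full set of limits generated by rules of mesh $o(1/N)$, nor whether the bound $9/8$ holds for all such rules.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs}\label{se:proofs}

We use two elementary facts. First, for $A,L,\kappa,b>0$,
\begin{equation}\label{eq:split}
  \min_{b'>0}\bigg\{\frac{A^2}{(b-\kappa b')^+}+\frac{L^2}{b'}\bigg\}=\frac{(A+L\sqrt\kappa)^2}{b},
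\end{equation}
and the unique minimizer satisfies $b-\kappa b'=bA/(A+L\sqrt\kappa)$. Restricting $b'$ to a set of mesh $\eps$ increases the minimum at most by the factor $1+\eps$, as one sees by rounding the minimizer down. Second, for $\pi\in(0,1)$ and $0<X<y$,
\begin{equation}\label{eq:square}
  \frac{\pi^2}{X}+\frac{(1-\pi)^2}{y-X}=\frac1y+\frac{(X-\pi y)^2}{yX(y-X)} .
\end{equation}
Sums over $j$ start at $\ell+1$. The notation $f\asymp g$ means that for large $N$, the ratio $f/g$ lies between positive constants depending only on $c$ and $\alpha$.

\subsection{Proofs for Section~\ref{se:game}}

\begin{proof}[Proof of Proposition~\ref{pr:free}]
The formulas hold for $T_{\ell+1}$ and $v_{\ell+1}$. If they hold in round $m$, then~\eqref{eq:DP} is the problem~\eqref{eq:split} with $\kappa=1+\nu_m$. Its unique minimizer and~\eqref{eq:v} give the formulas in round $m+1$.

Let $b_m$ be the balances along the play and $\theta_m=b_m/L_m$. Then
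\begin{equation}\label{eq:theta}
  (2m-1)u_m=A_m\theta_m,\qquad \theta_m=\theta_{m-1}\sqrt{1+\nu_{m-1}} .
\end{equation}
The prize in round $m$ is $R_m=\sum_{j<m}u_j+(2m-1)u_m$, so that for $m\ge\ell+2$,
\[
  R_m-R_{m-1}=(2m-1)u_m-(2m-4)u_{m-1}.
\]
By~\eqref{eq:theta} and $\nu_{m-1}\ge1/(2m-3)$, this is positive if $a_m^2(2m-1)(2m-2)>a_{m-1}^2(2m-4)^2$. The latter reads $c_m(4-\frac2m)>c_{m-1}(4-\frac4{m-1})$ and holds since $c_m\ge c_{m-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nine}]
The first inequality is~\eqref{eq:Lstar}. For $m>\ell$, put
\[
  Y_m=\frac{L_m}{\sqrt m},\quad W_m=1-m\nu_m,\quad z_m=W_mY_m,\quad
  p_m=\frac{A_m}{\sqrt m},\quad q_m=\frac{m-1}{2m-1},
\]
and let $Y_\ell=W_\ell=z_\ell=0$. By~\eqref{eq:rec},
$W_m=\pi_mq_m+(1-\pi_m)W_{m-1}/(1+\nu_{m-1})$, whence $0\le W_m\le1/2$. Since $1+\nu_{m-1}=(m-W_{m-1})/(m-1)$ for $m\ge\ell+2$, we obtain
\begin{equation}\label{eq:Yz}
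  Y_m=p_m+Y_{m-1}\sqrt{1-\frac{W_{m-1}}m},\qquad
  z_m=q_mp_m+\frac{m-1}{m}\,\frac{z_{m-1}}{\sqrt{1-W_{m-1}/m}} .
\end{equation}
The second identity implies $mz_m\ge\sum_{j\le m}jq_jp_j$, and the first implies $Y_m\le p_m+Y_{m-1}-z_{m-1}/(2m)$. Therefore,
\[
  Y_N\le\sum_{j\le N}p_j\bigg(1-\frac{jq_j}2\sum_{m=j+1}^N\frac1{m(m-1)}\bigg)
  =\sum_{j\le N}p_j\Big(1-\frac{t_j}2\Big),
\]
where $t_j=q_j(1-j/N)\in[0,\beta/2]$. On the other hand, $1-t_j=\frac{j(N+j-1)}{N(2j-1)}$, so that
\[
  \frac{L_N^*}{\sqrt N}=\sum_{j\le N}p_j\sqrt{1-t_j}.
\]
The claim follows by comparing the sums term by term, as $\frac{(1-t/2)^2}{1-t}=1+\frac{t^2}{4(1-t)}$ is increasing on $[0,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:exist}]
Let $\zeta_m(b)=(2m-1)v_m(b)-b\ge0$ and $K_m(b)=b+v_m(b)$. Then, using~\eqref{eq:v},
\begin{equation}\label{eq:zeta}
  K_m(b)=\frac{2mb+\zeta_m(b)}{2m-1},\qquad
  \zeta_{m+1}(b)=\frac{2m\,\zeta_m(b')+b'}{2m-1},\quad b'=\sigma_{m+1}(b).
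\end{equation}

(i) Suppose that $T_m$ is continuous and strictly decreasing and that $\zeta_m$ is increasing and left-continuous, as is the case for $m=\ell+1$. Then $K_m$ is strictly increasing and lower semicontinuous. Hence the objective $H(b,b')$ in~\eqref{eq:DP} is jointly lower semicontinuous. It is finite for small $b'$, infinite for $b'\ge b$, and at least $(L_m^*)^2/b'$. Thus a smallest minimizer $\sigma_{m+1}(b)$ exists and $T_{m+1}$ is lower semicontinuous. Being an infimum of continuous functions of $b$ with values in $(0,\infty]$, $T_{m+1}$ is also upper semicontinuous. It is strictly decreasing because $H(\cdot,b')$ is so where finite.

Let $x_1,x_2$ be any minimizers at $b_1<b_2$. If $x_1>x_2$, then $K_m(x_2)<K_m(x_1)<b_1$, and strict convexity of $t\mapsto1/t$ gives
\[
  H(b_1,x_1)+H(b_2,x_2)>H(b_1,x_2)+H(b_2,x_1),
\]
a contradiction. So $x_1\le x_2$, and in particular $\sigma_{m+1}$ is increasing. By lower semicontinuity of $H$ and continuity of $T_{m+1}$, the left limit $\sigma_{m+1}(b-)$ is a minimizer at $b$, hence equal to $\sigma_{m+1}(b)$. Now~\eqref{eq:zeta} shows that $\zeta_{m+1}$ is increasing and left-continuous, which completes the induction.

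(ii) Let only $S_M$ be restricted, and mark a second equilibrium by tildes. Both equilibria are given by Proposition~\ref{pr:free} for $m\le M$. We show by induction that $\tilde T_m=T_m$ and $v_m(b)\le\tilde v_m(b)\le v_m(b+)$ for $m\ge M$. Given this for $m$, we have $\tilde H\ge H$. If $m=M$, then $\tilde H=H$. If $m>M$, then $S_m=(0,\infty)$, and $\tilde v_m(b'-)=v_m(b')$ implies $\tilde H(b,b'-)=H(b,b')$. In both cases, $\tilde T_{m+1}=T_{m+1}$. Consequently, $\tilde\sigma_{m+1}(b)$ minimizes $H(b,\cdot)$, and $\tilde v_m=v_m$ at that point. By~(i),
\[
  \sigma_{m+1}(b)\le\tilde\sigma_{m+1}(b)\le\sigma_{m+1}(b_2)\quad\text{for all }b_2>b,
\]
and~\eqref{eq:zeta} yields $\zeta_{m+1}(b)\le\tilde\zeta_{m+1}(b)\le\zeta_{m+1}(b+)$, as required.
\end{proof}

\subsection{Proofs for Section~\ref{se:limit}}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
We have $m\asymp N$, $p_m=\sqrt{2c_m}/m+O(N^{-2})$ and $Y_m\le\sum_jp_j=O(1)$. Hence~\eqref{eq:Yz} gives
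\begin{align*}
  Y_m-Y_{m-1}&=\frac1m\Big(\sqrt{2c_m}-\frac{z_{m-1}}2\Big)+O(N^{-2}),\\
  z_m-z_{m-1}&=\frac1m\Big(\sqrt{\frac{c_m}2}-z_{m-1}+\frac{z_{m-1}^2}{2Y_{m-1}}\Big)+O(N^{-2}).
\end{align*}
Up to local errors $O(N^{-2})$, this is the Euler scheme for~\eqref{eq:ODE} on the grid $r=1-m/N$, started at $\alpha+O(1/N)$. The function $z^2/Y$ is Lipschitz on the convex cone $\{0\le z\le Y/2\}$, and we extend it to a Lipschitz function on $\mathbb R^2$. The extended system has a unique solution, to which the scheme converges at rate $O(1/N)$ by Gronwall's lemma. The solution stays in the cone because the scheme does. As $\hat T^N=Y_N^2/B$, the first two claims follow.

Let $c$ be constant; by homogeneity we may take $c=1/2$. In the variable $s=\log\frac{1-r}{1-\alpha}$, the system no longer depends on $\alpha$:
\[
  \dot Y=1-\frac z2,\qquad \dot z=\frac12-z+\frac{z^2}{2Y},\qquad Y=z=0\ \text{ at }s=0.
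\]
From $z\le Y/2$ we get $\dot z\le\frac12-\frac34z$, so $z\le2/3$ and $\dot Y\ge2/3$. Therefore $z^2/Y\to0$ as $s\to\infty$, which implies $z\to1/2$ and $Y/s\to3/4$. With $s=\log\frac1{1-\alpha}$, this shows $B\hat T_\alpha\sim\frac9{16}s^2$ as $\alpha\to1$, whereas~\eqref{eq:Tstar} gives $BT^*_\alpha\sim\frac12s^2$.
\end{proof}

For the lower bound, we show that the last rounds of any equilibrium are played almost optimally from their own point of view. This is incompatible with optimality from the point of view of round $N$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\rho_m=\sup_{b>0}bT_m(b)/(L_m^*)^2\ge1$. For the play starting from $(m,b)$, define probability vectors on $\{\ell+1,\dots,m\}$ by
\[
  P_j=\frac{(m+j-1)u_j}{b},\qquad Q_j=\frac{a_j\sqrt{m+j-1}}{L_m^*}.
\]
By~\eqref{eq:play}, $\sum_j(Q_j-P_j)^2/P_j=bT_m(b)/(L_m^*)^2-1$. The Cauchy--Schwarz inequality gives $\sum_j|P_j-Q_j|\le\sqrt{\rho_m-1}$. Writing $\osc f=\max f-\min f$, it follows that for any vector $f$,
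\begin{equation}\label{eq:TV}
  |E_Pf-E_Qf|\le\tfrac12\sqrt{\rho_m-1}\,\osc f .
\end{equation}

\emph{Estimation of $\rho_m$.} Take $f_j=1/(m+j-1)$. Then $\osc f\le d_m:=\frac1{m+\ell}-\frac1{2m}$ and
\[
  \frac{v_m(b)}b=E_Pf\le\bar\nu:=E_Qf+\tfrac12d_m\sqrt{\rho_m-1}\quad\text{for all }b.
\]
By~\eqref{eq:DP} and~\eqref{eq:split},
\[
  bT_{m+1}(b)\le(1+\eps_N)\Big(A_{m+1}+L_m^*\sqrt{\rho_m(1+\bar\nu)}\Big)^2 .
\]
On the other hand, $L_{m+1}^*=A_{m+1}+L_m^*E_Q\sqrt{1+f}$, where
\[
  1\le\big(E_Q\sqrt{1+f}\big)^2=1+E_Qf-\Var_Q\sqrt{1+f}
\]
and the variance is at most $d_m^2$. We conclude that
\[
  \rho_{m+1}\le(1+\eps_N)\frac{\rho_m(1+\bar\nu)}{(E_Q\sqrt{1+f})^2}
  \le(1+\eps_N)\,\rho_m\Big(1+\tfrac12d_m\sqrt{\rho_m-1}+d_m^2\Big).
\]
Since $\rho_{\ell+1}=1$, all $\rho_m$ are finite. For fixed $\eta>0$, the numbers $\tilde\rho_m=\max(\rho_m,1+\eta)$ also satisfy the inequality between the outer terms. The function $\Phi(\rho)=\arctan\sqrt{\rho-1}$ is concave with $\Phi'(\rho)=1/(2\rho\sqrt{\rho-1})$, so that
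\[
  \Phi(\tilde\rho_{m+1})-\Phi(\tilde\rho_m)\le\tfrac14d_m+O(\eps_N+N^{-2}),
\]
with a constant depending on $\eta$. We sum, let $N\to\infty$ and then $\eta\to0$. If $m/\ell\to1+s$, this yields
\begin{equation}\label{eq:rho}
  \limsup_{N\to\infty}\ \arctan\sqrt{\rho_m-1}\le\frac14\log\frac{2+s}{2\sqrt{1+s}}\le\frac{s^2}{32}.
\end{equation}
The choice $m=N$, where $1+s=1/(1-\alpha)$, proves the upper bound in the theorem.

\emph{The lower bound.} Let $s\in(0,\alpha/2]$ and $m=\floor{(1+s)\ell}$, so that $N-m\ge\alpha N/2$. Consider the play from $(N,NB)$, let $b$ be its balance in round $m$, and let $P,Q$ be as above. Put $G_j=(N+j-1)/(m+j-1)$. By~\eqref{eq:play} and~\eqref{eq:Lstar},
\[
  NB=\sum_{j>m}(N+j-1)u_j+b\,E_PG,\qquad
  T_N(NB)\ge\sum_{j>m}\frac{a_j^2}{u_j}+\frac{(L_m^*)^2}{b}.
\]
As $L_N^*=\sum_{j>m}a_j\sqrt{N+j-1}+L_m^*E_Q\sqrt G$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gap}
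  \sqrt{NB\,T_N(NB)}-L_N^*\ge L_m^*\big(\sqrt{E_PG}-E_Q\sqrt G\big).
\end{equation}
We have $G_j\asymp1$, $G_j-G_{j+1}\asymp1/N$ and $Q_j\asymp1/(m-\ell)$, with constants independent of $s$. Hence there is $\kappa>0$, depending only on $c$ and $\alpha$, such that $\Var_Q\sqrt G\ge\kappa s^2$ and $\osc G\le s/\kappa$ for large $N$. Moreover, $\sqrt{\rho_m-1}\le s^2$ for large $N$ by~\eqref{eq:rho}. Now~\eqref{eq:TV} shows that
\[
  E_PG-\big(E_Q\sqrt G\big)^2\ge\kappa s^2-\frac{s^3}{2\kappa}\ge\frac{\kappa s^2}2
  \quad\text{for } s=\min(\kappa^2,\alpha/2).
\]
For this $s$ we have $L_m^*\asymp L_N^*$. Thus the right-hand side of~\eqref{eq:gap} is at least a fixed positive multiple of $L_N^*$, and the claim follows from $T^{*,N}\to T^*_\alpha$.
\end{proof}

\subsection{Proofs for Section~\ref{se:unstable}}

\begin{proof}[Proof of Theorem~\ref{th:unstable}\,\textup{(i)}]
Let $\eps=\exp(-2^N)$. Call round $m$ \emph{$\eta$-accurate} if
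\[
  |bT_m(b)/L_m^2-1|\le\eta\quad\text{and}\quad|v_m(b)/b-\nu_m|\le\eta\quad\text{for all }b>0.
\]
Suppose this holds with $\eps\le\eta\le1/2$. Fix $b$ and put $b'=\sigma_{m+1}(b)$, $\nu'=v_m(b')/b'$, $X=1-(1+\nu')b'/b\in(0,1)$ and $\pi=\pi_{m+1}$. We use~\eqref{eq:split} for the upper bound, and $L_m^2(1+\nu_m)=(1-\pi)^2L_{m+1}^2$ together with~\eqref{eq:square} for the lower bound, to obtain
\[
  (1+\eta)^3\ge\frac{bT_{m+1}(b)}{L_{m+1}^2}
  \ge(1-\eta)^2\bigg(\frac{\pi^2}X+\frac{(1-\pi)^2}{1-X}\bigg)
  \ge(1-\eta)^2\big(1+(X-\pi)^2\big).
\]
Hence $|X-\pi|$ is at most an absolute constant times $\sqrt\eta$. Comparing
\[
  \frac{v_{m+1}(b)}b=\frac X{2m+1}+\frac{(1-X)\nu'}{1+\nu'}
\]
with~\eqref{eq:rec}, we see that round $m+1$ is $C\sqrt\eta$-accurate for an absolute constant $C\ge1$. Round $\ell+1$ is exact. By induction, round $\ell+1+k$ is $C^2\eps^{2^{-k}}$-accurate for all $k<n_0$, provided these numbers are at most $1/2$. They are bounded by $C^2\exp(-2^{\ell})$, which tends to zero. Thus $T_N(NB)/\hat T^N\to1$.
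\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unstable}\,\textup{(ii)}]
Choose integers $i=o(N)$ such that $\eps:=2^{-2^{i}}$ satisfies $\eps\le\eps_N$ and $\eps=o(N^{-2})$. Throughout, $N$ is large.

\medskip
\emph{Step 1: The rule.} Let $\hat b_m$, $\hat u_m$ and $\hat\zeta_m=\sum_{j\le m}(m-j)\hat u_j$ be the values of $b$, $u$ and $\zeta$ along the unrestricted play from $(N,NB)$, and put
\[
  \gamma_m=\frac{\hat\zeta_m}{2m\hat b_m+\hat\zeta_m},\qquad
  \omega_m=\frac{\hat b_m}{2m\hat\zeta_m+\hat b_m}.
\]
By~\eqref{eq:theta} and $\nu_j\le1/j$, all $\hat u_j$ are comparable, and then~\eqref{eq:play} gives $\hat u_j\asymp B/N$. For $(1-\alpha/2)N\le m<N$, it follows that $\hat b_m\asymp\hat\zeta_m\asymp NB$ and $\pi_{m+1}=(2m+1)\hat u_{m+1}/\hat b_{m+1}\asymp1/N$. Hence there is $\kappa\in(0,\alpha)$, depending only on $c$ and $\alpha$, such that for these $m$,
\[
  \mu:=\frac\kappa N\le\pi_{m+1},\,\gamma_m,\,\omega_m\le\frac1{\kappa N},\qquad \hat b_m\ge\kappa\hat b_N .
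\]
Let $M=N-\floor{\kappa N/2}$. Then
\begin{equation}\label{eq:half}
  \sum_{m=M}^{N-1}\omega_m\le\frac12,\qquad\prod_{m=M}^{N-1}(1-\pi_{m+1})\ge\frac12 .
\end{equation}
We forbid the interval $J=(\hat b_M,(1+\eps)\hat b_M)$ in round $M$, leave the other rounds unrestricted, and work with the equilibrium constructed in Lemma~\ref{le:exist}. The interval will be rescaled in Step~6.

\medskip
\emph{Step 2: A one-round estimate.} For $m\ge M$, we call $y=b/\hat b_m$ the \emph{state} and define
\[
  g_m(y)=\frac1y-\frac{\hat b_m\,T_m(\hat b_my)}{L_m^2},\qquad
  \xi_m(y)=\frac{\zeta_m(\hat b_my)}{\hat\zeta_m}.
\]
Thus $g_m$ is the normalized gain over the unrestricted game. A state $y$ is \emph{regular} in round $m$ if $g_m(y)=0$ and $\xi_m(y)=y$. All states are regular in round $M$.

Let $y$ be a state in round $m+1$ and $x=\sigma_{m+1}(\hat b_{m+1}y)/\hat b_m$ its \emph{successor}. By~\eqref{eq:zeta},
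\begin{equation}\label{eq:xi}
  \xi_{m+1}(y)=(1-\omega_m)\xi_m(x)+\omega_mx .
\end{equation}
Write $\pi=\pi_{m+1}$. Using~\eqref{eq:zeta} and $(1+\nu_m)\hat b_m=(1-\pi)\hat b_{m+1}$, we have for every $x>0$ that
\[
  K_m(\hat b_mx)=(1-\pi)\hat b_{m+1}k_m(x),\qquad k_m(x):=(1-\gamma_m)x+\gamma_m\xi_m(x).
\]
Moreover, $L_m^2/\hat b_m=(1-\pi)L_{m+1}^2/\hat b_{m+1}$. After division by $L_{m+1}^2/\hat b_{m+1}$, the objective in~\eqref{eq:DP} is therefore
\[
  \frac{\pi^2}{(y-(1-\pi)k_m(x))^+}+(1-\pi)\Big(\frac1x-g_m(x)\Big).
\]
Applying~\eqref{eq:square} with $X=y-(1-\pi)k_m(x)$, we arrive at
\begin{equation}\label{eq:g}
  g_{m+1}(y)=(1-\pi)\max_x\Big\{g_m(x)-\frac1x+\Psi(y,k_m(x))\Big\},
\end{equation}
where the maximum is over the permitted states and is attained at the successor, and
\[
  \Psi(y,k)=\frac1k-\frac{(y-k)^2}{yk\,(y-(1-\pi)k)^+}
  =\frac1{1-\pi}\bigg(\frac1y-\frac{\pi^2}{(y-(1-\pi)k)^+}\bigg).
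\]
The second expression shows that $\Psi$ is decreasing in $k$.

We claim that if $M<m<N$ and $\xi_m(x)\le(1-\Delta)x$ with $0<\Delta\le1/4$, then
\begin{equation}\label{eq:key}
  g_{m+1}((1+h)x)\ge(1-\pi_{m+1})\Big(g_m(x)+\frac{\mu\Delta}{2x}\Big)
  \quad\text{for }0\le h\le\frac{\mu\sqrt\Delta}5 .
\end{equation}
Indeed, $k_m(x)\le k:=(1-\mu\Delta)x$. For $y=(1+h)x$ we have $y-(1-\pi)k\ge\mu y$ and $0\le y-k\le(h+\mu\Delta)y$. Hence
\[
  \Psi(y,k)-\frac1x\ge\frac1k\Big(\mu\Delta-\frac{(h+\mu\Delta)^2}\mu\Big)
  \ge\frac{\mu\Delta}k\Big(1-\big(\tfrac15+\tfrac12\big)^2\Big)\ge\frac{\mu\Delta}{2x}.
\]

\medskip
\emph{Step 3: The first gain.} Call a state \emph{low} if the play starting from it reaches round $M$ in $(0,1]$, and \emph{high} otherwise. Consider round $M+1$. As all states in round $M$ are regular, the objective is strictly convex where finite, with unconstrained minimizer $x=y$. Thus a state $y\notin(1,1+\eps)$ has successor $y$ and is regular, whereas $y\in(1,1+\eps)$ has successor $1$ or $1+\eps$. In particular, every high state satisfies $g_{M+1}(y)\le0$ and $\xi_{M+1}(y)\ge y$.

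Let $y_1=1+\eps/3$. Since $\eps=o(\pi)$, the choices $x=1$ and $x=1+\eps$ give the values $-(1+o(1))\eps^2/(9\pi)$ and $-(4+o(1))\eps^2/(9\pi)$ to the bracket in~\eqref{eq:g}. So the successor of $y_1$ is $1$, and
\[
  \xi_{M+1}(y_1)=1\le(1-\eps/4)y_1,\qquad g_{M+1}(y_1)\ge-\eps^2/\mu .
\]
Because $\eps=o(\mu^2)$, we may apply~\eqref{eq:key} with $x=y_1$, $\Delta=\eps/4$ and $(1+h)y_1=1+\eps$, and obtain
\begin{equation}\label{eq:seed}
  g_{M+2}(1+\eps)\ge(1-\pi_{M+2})\Big(\frac{\mu\eps}{16}-\frac{\eps^2}\mu\Big)>0 .
\end{equation}

\medskip
\emph{Step 4: Growth of the low region.} Put $F_M=1$ and $F_{M+1}=1+\eps$; these bound the low states in the two rounds. For $m\ge M+2$, let $F_m$ be the supremum of the low states in round $m$. The maps $\sigma_j$ are increasing and left-continuous, so these states form the interval $(0,F_m]$ if $F_m<\infty$. We prove for $M<m\le N$:
\begin{itemize}
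\item[$(H_m)$] $F_M\le\dots\le F_m<\infty$. In round $m$, all $y>F_m$ are regular, and all high states satisfy $g_m(y)\le0$ and $\xi_m(y)\ge y$.
\end{itemize}
Step~3 shows $(H_{M+1})$. Assume $(H_m)$. If $x$ is high in round $m$, then $k_m(x)\ge x$, so the bracket in~\eqref{eq:g} is nonpositive and can vanish only if $x=y$. Consequently,
\begin{equation}\label{eq:gainlow}
  g_{m+1}(y)>0\quad\Longrightarrow\quad y\text{ is low in round }m+1 .
\end{equation}

Suppose in addition that $g_{m+1}(F_m)>0$. Then $F_m$ is low in round $m+1$, and $F_{m+1}\ge F_m$. For $y>F_m$, the choice $x=y$ shows $g_{m+1}(y)\ge0$. This has two consequences. First, the remaining time tends to zero as $y\to\infty$, whereas it is at least $T_M(\hat b_M)>0$ at low states; hence $F_{m+1}<\infty$. Second, if $y$ is high in round $m+1$, then $y>F_m$ and its successor is high, so the successor must be $y$ itself and $y$ is regular. Thus $(H_{m+1})$ holds.

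It remains to check $g_{m+1}(F_m)>0$. For $m=M+1$ this is~\eqref{eq:seed}. Let $m\ge M+2$ and $D_m=\min(F_m-1,1)\ge\eps$. By~\eqref{eq:xi}, $\xi_m(y)$ is a convex combination of the states visited in rounds $M,\dots,m-1$ by the play from $y$. By~\eqref{eq:half}, round $M$ has weight at least $1/2$. If $y$ is low, all these states are low, and so
\begin{equation}\label{eq:xibound}
  \xi_m(y)\le\frac{1+F_m}2\le\Big(1-\frac{D_m}4\Big)F_m\quad\text{for all }y\le F_m .
\end{equation}
Moreover, $g_m(F_m)=0$ by continuity. Now~\eqref{eq:key} with $x=F_m$ and $\Delta=D_m/4$ shows that $g_{m+1}>0$ on $[F_m,(1+\mu\sqrt{D_m}/10)F_m]$. This completes the induction and, by~\eqref{eq:gainlow}, also yields
\[
  F_{m+1}\ge F_m+\frac{\mu}{10}\sqrt{D_m},\qquad M+2\le m<N .
\]

Let $w_m=100D_m/\mu^2$. Then $w_{M+2}\ge\eps$, and $w_{m+1}\ge w_m+\sqrt{w_m}$ as long as $D_{m+1}<1$. After $i$ steps we have $w_m\ge\eps^{2^{-i}}=1/2$. From then on, $\sqrt{w_m}$ grows by at least $1/3$ per step until $D_m=1$. Since $i=o(N)$, at least $\kappa N/5$ such steps are available before $m$ reaches $N-\kappa N/4$. Therefore,
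\[
  D_m\ge D:=(\kappa^2/150)^2\quad\text{for }m\ge N-\kappa N/4 .
\]

\medskip
\emph{Step 5: A gain of order one.} Let $\tau=\kappa^2D/8$, $m_1=N-\floor{\tau N}$ and $y^*=F_{m_1}\ge1+D$. For $m\ge m_1$, the state $y^*$ is low in round $m$. The play starting from it reaches round $m_1$ in a low state, at which $\xi_{m_1}\le(1-D/4)y^*$ by~\eqref{eq:xibound}. Balances decrease along a play, so its state in any round $j\in[m_1,m]$ is at most $y^*\hat b_m/\hat b_j\le y^*/\kappa$. Hence~\eqref{eq:xi} gives
\[
  \xi_m(y^*)\le\Big(1-\frac D4\Big)y^*+\frac{\tau N}{\kappa N}\,\frac{y^*}\kappa
  =\Big(1-\frac D8\Big)y^* .
\]
We apply~\eqref{eq:key} with $x=y^*$, $h=0$ and $\Delta=D/8$ for $m=m_1,\dots,N-1$. Using $g_{m_1}(y^*)=0$ and~\eqref{eq:half},
\[
  y^*g_N(y^*)\ge\frac12\,\floor{\tau N}\,\frac{\mu D}{16}\ge\frac{\tau\kappa D}{33}=:\delta .
\]

\medskip
\emph{Step 6: Rescaling.} The function $yg_N(y)$ is continuous and vanishes at $F_N\ge y^*$. Given $\eta\in[0,\delta]$, choose $y\in[y^*,F_N]$ with $yg_N(y)=\eta$; that is,
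\[
  y\,T_N(yNB)=(1-\eta)\hat T^N .
\]
By homogeneity of~\eqref{eq:DP} and~\eqref{eq:v}, the functions $yT_m(yb)$, $v_m(yb)/y$ and $\sigma_m(yb)/y$ form an equilibrium for the rule which forbids $J/y$ in round $M$. Its completion time is $(1-\eta)\hat T^N$, and by Lemma~\ref{le:exist} so is that of any other equilibrium. The rule has mesh $\eps\le\eps_N$, and $J/y$ has length at most $\eps NB$. Finally, $y\ge1+D>1+\eps$ shows that $\hat b_M\notin J/y$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small

\bibitem{BCZ19} E.~Bayraktar, J.~Cvitani\'c, and Y.~Zhang. Large tournament games. \emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{BWZ22} E.~Bayraktar, Z.~Wang, and Z.~Zhou. Stability of equilibria in time-inconsistent stopping problems. arXiv:2205.08656, 2022.

\bibitem{BZ21} E.~Bayraktar and Y.~Zhang. Terminal ranking games. \emph{Math. Oper. Res.}, 46, 2021.

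\bibitem{BR87} B.~D. Bernheim and D.~Ray. Economic growth with intergenerational altruism. \emph{Rev. Econ. Stud.}, 54, 1987.

\bibitem{Coase72} R.~H. Coase. Durability and monopoly. \emph{J. Law Econ.}, 15, 1972.

\bibitem{EGKR23} J.~C. Ely, G.~Georgiadis, S.~Khorasani, and L.~Rayo. Optimal feedback in contests. \emph{Rev. Econ. Stud.}, 90, 2023.

\bibitem{HKL17} M.~Halac, N.~Kartik, and Q.~Liu. Contests for experimentation. \emph{J. Polit. Econ.}, 125, 2017.

\bibitem{KS03} P.~Krusell and A.~A. Smith, Jr. Consumption--savings decisions with quasi-geometric discounting. \emph{Econometrica}, 71, 2003.

\bibitem{KP77} F.~E. Kydland and E.~C. Prescott. Rules rather than discretion: The inconsistency of optimal plans. \emph{J. Polit. Econ.}, 85, 1977.

\bibitem{LM23} D.~Laibson and P.~Maxted. The beta-delta-DELTA sweet spot. Working paper, 2023.

\bibitem{Leininger86} W.~Leininger. The existence of perfect equilibria in a model of growth with altruism between generations. \emph{Rev. Econ. Stud.}, 53, 1986.

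\bibitem{MM16} L.~Maliar and S.~Maliar. Ruling out multiplicity of smooth equilibria in dynamic games: A hyperbolic discounting example. \emph{Dyn. Games Appl.}, 6, 2016.

\bibitem{NZ19} M.~Nutz and Y.~Zhang. A mean field competition. \emph{Math. Oper. Res.}, 44, 2019. Statements are numbered as in arXiv:1708.01308.

\bibitem{NZ23} M.~Nutz and Y.~Zhang. Mean field contest with singularity. \emph{Math. Oper. Res.}, 48, 2023.

\bibitem{PP68} E.~S. Phelps and R.~A. Pollak. On second-best national saving and game-equilibrium growth. \emph{Rev. Econ. Stud.}, 35, 1968.

\bibitem{Strotz55} R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23, 1955.

\bibitem{YZZ20} X.~Yu, Y.~Zhang, and Z.~Zhou. Teamwise mean field competitions. arXiv:2006.14472, 2020.

\end{thebibliography}
\end{document}
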